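\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ms}{M^\star}
\newcommand{\hM}{\widehat M}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\tO}{\widetilde O}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Matrix Completion Against an Arbitrary Observation Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient algorithms for exact matrix completion are known when the observed entries are random, contain a random sample, or have some other special structure. We show that connectivity is enough.

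An adversary chooses any $\mu$-incoherent rank-$r$ matrix and any set of positions to reveal. The only randomness in the input is a shuffle of the rows and columns of the matrix. If the positions form a bipartite graph on $n$ vertices that is $(\mu r)^2\polylog(n)$-vertex-connected, we recover the whole matrix in polynomial time. This bound is tight up to the polylogarithmic factor, even with unlimited computation. We also show that $\mu rn\polylog(n)$ samples from an \emph{arbitrary} distribution over positions suffice to predict $99\%$ of that distribution exactly.

A pre-processing step, which sees only the pattern, builds a hierarchy of weak expanders. We then complete each expander with a convex program.
\end{abstract}

\section{Introduction}

Matrix completion asks for an unknown low-rank matrix $\Ms\in\R^{n_1\times n_2}$, given its entries on a set $\Omega$ of positions. The problem is well understood when $\Omega$ is uniformly random. In applications, it rarely is. Users rate items that are sold in their region or during the years when they are active, and a few items collect most of the ratings. The resulting patterns have clusters, long chains, uneven degrees and large empty areas.

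Cheng and Ge~\cite{CG} asked how far efficient algorithms depend on uniform sampling. They gave an approximate algorithm for a semi-random model, in which an adversary adds entries to a uniform sample. They left open whether a deterministic condition could replace the concentration bounds that underlie exact recovery. Their model still requires a uniform sample inside $\Omega$, so it excludes every pattern with a large empty area.

In this paper, we remove the random sample. We give a deterministic condition on $\Omega$, checkable in polynomial time, under which exact recovery is efficient. The condition is vertex connectivity, and the amount we need is nearly the amount needed for the answer to be unique.

\subsection{Matrix Completion with Arbitrary Patterns}

We view $\Omega$ as a bipartite graph on the $n=n_1+n_2$ rows and columns. It is \emph{$k$-connected} if $n>k$ and deleting fewer than $k$ vertices cannot disconnect it.

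Connectivity guarantees nothing if the pattern can be aligned with the matrix, because the adversary can reveal only the zeros of some row (Appendix~\ref{app:examples}). We rule this out by making the alignment random.

\begin{problem}[Completion from an Arbitrary Pattern]\label{prob:main}
An adversary chooses a $\mu$-incoherent matrix of rank $r$ and a pattern $\Omega$. The rows and the columns of the matrix are permuted, independently and uniformly at random, to give $\Ms$. Recover $\Ms$ from its entries on $\Omega$.
\end{problem}

This model covers a fixed pattern together with users and items drawn i.i.d.\ from incoherent populations. After a random relabeling, it also covers a fixed matrix together with any permutation-invariant distribution over patterns. Uniform sampling is one such distribution.

The algorithm is given $r$, $\mu$, and a number $\kappa$ such that the nonzero singular values lie in $[1/\kappa,1]$. It can read the observed entries to any precision. \emph{Recovery in polynomial time} means reaching Frobenius error $\epsilon$ in time $\mathrm{poly}(n,\log(\kappa/\epsilon))$. None of our conditions on $\Omega$ depends on $\kappa$ or $\epsilon$.

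\subsection{Our Results}

In the following statements, $C$ is a sufficiently large universal constant.

\begin{theorem}[Main]\label{thm:main}
If $\Omega$ is $k$-connected with $k\ge(\mu r)^2\log^C n$, then we can recover $\Ms$ in polynomial time with probability at least $1-n^{-10}$.
\end{theorem}

The dependence on both $\mu$ and $r$ is optimal. Appendix~\ref{app:examples} gives $\lfloor(\mu r)^2/4\rfloor$-connected patterns on which every algorithm fails with probability at least $1/3$. It also shows that standard nuclear norm minimization can fail at connectivity $\Omega(n)$.

If the pattern expands even weakly, degree nearly linear in $\mu r$ is enough.

\begin{theorem}[Weak Expanders]\label{thm:expander}
Suppose the normalized biadjacency matrix of $\Omega$ has second singular value at most $1-\phi$, and every degree is at least $\mu r(\phi^{-1}\log n)^C$. Then we can recover $\Ms$ in polynomial time with probability at least $1-n^{-10}$.
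\end{theorem}

Every graph consists of weak expanders and a sparse remainder. This gives a guarantee with no structural condition on the sampling.

\begin{corollary}[Arbitrary Sampling Distributions]\label{cor:pac}
Let $\mathcal D$ be any distribution over positions, chosen before the shuffle. There is a polynomial-time algorithm that receives the entries at $t$ independent draws from $\mathcal D$ and, for a fresh draw, either predicts its entry or abstains. It abstains with probability at most $\mu rn\log^C n/t$. The probability that it makes a prediction with error larger than $\epsilon$ is at most $n^{-10}$.
\end{corollary}

Our algorithm follows the two-step plan of~\cite{CG}: process the pattern, and then optimize. Expanders alone are not enough for the first step, because a highly connected graph may consist of clusters joined by very few edges. Once a cluster is completed, however, its row factors are known up to a single $r\times r$ matrix. We contract these rows to one node, called a \emph{body}, and look for an expander again. In Section~\ref{sec:pre}, we show that connectivity always supplies an expander that makes progress.

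In Section~\ref{sec:mc}, we complete one such expander. Dual certificates are usually built from independent batches of entries, but here the entries are fixed. We split the \emph{vertices} into classes, and route the error of an approximate certificate through one unexposed class after another. Our objective is a sum of nuclear norms, each involving only three classes, so every term leaves enough classes unexposed.

\subsection{Related Work}

\paragraph{Matrix Completion.}
Exact recovery from uniform samples was established in~\cite{CR,Gross,Recht}. Recent work reaches the optimal sampling rate by convex relaxation~\cite{Hariri,Yan} and a nearly optimal rate by non-convex methods~\cite{CLY}. Our iterative certificate is inspired by the golfing scheme of Gross~\cite{Gross}. Weighting the nuclear norm by row and column frequencies goes back to~\cite{SS}.

\paragraph{Semi-Random Model.}
After~\cite{CG}, Kelner et al.~\cite{KLLST} obtained high accuracy in nearly-linear time when each entry is independently revealed with probability at least $p$. Our model is incomparable with these. Their patterns may depend on $\Ms$, but must contain a uniform sample. Ours may be any highly connected graph, but is chosen before the shuffle.

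\paragraph{Deterministic Patterns.}
The closest algorithmic result is by Bhojanapalli and Jain~\cite{BJ}. They prove exact recovery for regular graphs of degree $\Omega(\mu^2r^2)$ with nearly optimal spectral expansion. Their result needs no shuffle, but assumes a stronger form of incoherence. Theorem~\ref{thm:expander} allows irregular graphs, a spectral gap close to zero, and degree nearly linear in $\mu r$. Approximate guarantees for other fixed patterns appear in~\cite{Foucart,Chatterjee}. Max-norm methods~\cite{SSh} handle arbitrary sampling distributions and worst-case bounded matrices, but their sample size grows polynomially in $1/\epsilon$.

\paragraph{Rigidity and Identifiability.}
Whether a pattern determines a generic matrix is a question in rigidity theory~\cite{SC,KTT}, from which we borrow the idea of contracting rigid bodies. Vill\'anyi~\cite{Vil} proved the Lov\'asz--Yemini conjecture that highly connected graphs are rigid. Garamv\"olgyi et al.~\cite{GJJV} gave a connectivity condition of this kind for rectangular matrix completion. In rank one, identifiability in our model is essentially connectivity under vertex sampling, which was studied in~\cite{CGGHK}. Our lower bound uses the same kind of example as that work. These results do not give an efficient completion algorithm for general rank. To the best of our knowledge, Theorem~\ref{thm:main} gives the first one that needs only connectivity of the pattern.

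\section{Preliminary}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_i$ for the $i$-th largest singular value. Logarithms are base $2$. An event holds \emph{w.h.p.} if it fails with probability at most $n^{-K}$, where the constant $K$ can be fixed as large as needed. We use only polynomially many such events.

\subsection{Factors}

\begin{definition}[Incoherence]
A rank-$r$ matrix is $\mu$-incoherent if its matrices of left and right singular vectors have squared row norms at most $\mu r/n_1$ and $\mu r/n_2$, respectively.
\end{definition}

Let $\rho=\mu r$. Rescaling the SVD gives a positive diagonal matrix $\Sigma$ and a vector $w_x\in\R^r$ for each vertex $x$, such that
\[
\Ms_{ij}=w_i^\top\Sigma w_j,\qquad \|w_x\|^2\le\rho.
\]
The matrices $Q_x=w_xw_x^\top$ average to $I$ on each side of the graph. On each side, the vectors are a uniformly random arrangement of a fixed list.

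\subsection{Flat Pieces}

A \emph{piece} is a subgraph $H\subseteq\Omega$ without isolated vertices, whose vertices are partitioned into \emph{nodes}. Each node lies on one side, and is either a \emph{single} (one vertex) or a \emph{body}. Let $E_a$ be the set of edges of $H$ that meet node $a$, and let $D_a=|E_a|$.

\begin{definition}[Flatness and Gap]
A piece is \emph{$d$-flat} if the following hold.
\begin{enumerate}
\item[(1)] Every single has $D_a\ge d$, and every body has $D_a\ge d^2$.
\item[(2)] For every body $a$, no vertex inside or outside $a$ lies on more than $D_a/d$ edges of $E_a$.
\end{enumerate}
It has \emph{gap $\phi$} if $\sigma_2(\bar A)\le1-\phi$, where $\bar A_{ab}=|E_a\cap E_b|/\sqrt{D_aD_b}$ for row nodes $a$ and column nodes $b$.
\end{definition}

In a $d$-flat piece, each side and each body has at least $d$ vertices.

\section{Pre-Processing: Finding the Pieces}\label{sec:pre}

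Let $\phi_0=1/(128\log^2n)$. Let $d$ be an integer, which we will set to $\rho\polylog(n)$. Call a vertex set \emph{solved} if it has at least $d$ vertices on each side and we know the submatrix of $\Ms$ that it spans. We will justify the following rules in Section~\ref{sec:finish}.
\begin{enumerate}
\item[(R1)] If $B$ is solved and $x$ has at least $d$ neighbors in $B$, then $B\cup\{x\}$ is solved.
\item[(R2)] If two solved sets share at least $d$ vertices on one side, then their union is solved.
\item[(R3)] If $H$ is a $d$-flat piece with gap $\phi_0$, and each of its bodies lies in a solved set, then $V(H)$ is solved.
\end{enumerate}
Set
\[
\ell=256d,\qquad\theta=96\ell,\qquad c=\ell\theta/8=32d\theta=O(d^2).
\]

\begin{theorem}[Our Pre-Processing Algorithm]\label{thm:pre}
Suppose $\Omega$ is $2c$-connected. From $\Omega$ alone, we can compute in polynomial time a sequence of $O(n^2)$ applications of (R1)--(R3) that solves the set of all vertices.
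\end{theorem}

We need two lemmas. The first is a variant of expander decomposition~\cite{KVV}.

\begin{lemma}\label{lem:extract}
Consider a bipartite multigraph with $m\le n^2/2$ edges and a threshold $h_a>0$ at each node. If $m\ge2\sum_ah_a$, we can find in polynomial time a nonempty subgraph with gap $\phi_0$ in which each node $a$ has degree at least $h_a$.
\end{lemma}
\begin{proof}
Let $\gamma=1/(8\log n)$, so that $\phi_0=\gamma^2/2$. Repeat the following two operations while either applies. If a node has degree below its threshold, delete it. If a component does not have gap $\phi_0$, use Cheeger's sweep algorithm to find a cut of conductance at most $\gamma$, and delete its edges.

The first operation deletes fewer than $m/2$ edges in total. For the second, charge $\gamma$ to each edge end on the side of smaller volume. The volume of its component at least halves, so each end is charged at most $\log(2m)$ times. These cuts delete at most $2m\gamma\log(2m)\le m/2$ edges. Hence some component survives.
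\end{proof}

\begin{lemma}\label{lem:choose}
Suppose $\Omega$ is $2c$-connected, $|A|\ge\ell$, and at least $c$ vertices lie outside $A$. In polynomial time we can find $c$ edges leaving $A$ that have distinct outer ends and use each vertex of $A$ at most $\theta/8$ times.
\end{lemma}
\begin{proof}
This is a maximum flow problem. If the flow is less than $c$, there are sets $X\subseteq A$ and $X'\subseteq\bar A$ that cover all edges leaving $A$ and satisfy $|X|\theta/8+|X'|<c$. Then $|X|<\ell\le|A|$ and $|X'|<c\le|\bar A|$. So $X\cup X'$ is a vertex cut of size less than $c$, a contradiction.
\end{proof}

Algorithm~\ref{alg:pre} maintains a partition of the vertices. Each part is either one \emph{loose} vertex or a \emph{large} part. A large part has at least $\ell$ vertices and lies in a solved set.

\begin{algorithm}[ht]
\caption{Schedule the rules.}\label{alg:pre}
Make every vertex loose\;
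\While{no large part has fewer than $c$ vertices outside it}{
\eIf{a loose vertex has at least $d$ neighbors in a large part}{
Move it into that part, using (R1)\;
}{
Each part chooses $c$ edges leaving it (by Lemma~\ref{lem:choose} if it is large)\;
Call a vertex of a large part a \emph{hub} if it lies on more than $\theta$ chosen edges\;
Discard every edge that some part chose at one of its own hubs\;
Make each loose vertex and each hub a single, with threshold $2\ell$\;
In each large part, make the non-hub rows a body and the non-hub columns a body, with threshold $d\theta$\;
Contract the bodies and apply Lemma~\ref{lem:extract} to the remaining chosen edges, obtaining a piece $H$\;
Form a new large part from $V(H)$ and all large parts with a body in $H$, using (R3) and then (R2)\;
Remove its vertices from the other parts, and break any part left with fewer than $\ell$ vertices into loose vertices\;
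}}
Add all remaining vertices, using (R1)\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
First, we check that Lemma~\ref{lem:extract} applies. With $q$ parts, between $qc/2$ and $qc$ distinct edges are chosen. There are at most $2qc/\theta$ hubs, so at most $(2qc/\theta)(\theta/8)=qc/4$ edges are discarded. At least $qc/4$ remain. The thresholds sum to at most
\[
2qd\theta+2\ell(q+2qc/\theta)\le qc/16+6\ell qc/\theta=qc/8 .
\]

Next, we show that $H$ is $d$-flat. The thresholds give condition (1). For condition (2), it suffices that each vertex lies on at most $\theta$ edges at any given body. This holds by definition for a non-hub in a large part. A loose vertex has fewer than $d$ neighbors in each large part. Each remaining edge at a hub was chosen by the part at its other end, and that end is not a hub. Since the edges chosen by a part have distinct outer ends, a hub has at most one edge to each part.

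Thus (R3) applies. Each body has at least $d$ vertices in $H$, so (R2) merges $V(H)$ with the solved sets that contain the bodies. The new part has at least $\ell$ vertices, because it contains either an old large part or the $2\ell$ neighbors of a single.

To bound the number of iterations, let
\[
\Psi=\#\{\text{loose vertices}\}+\ell\cdot\#\{\text{large parts}\}.
\]
Initially $\Psi=n$, and the first branch decreases it. In the second branch, the new part adds $\ell$ to $\Psi$, and shrinking or breaking other parts cannot increase $\Psi$. We claim that the parts absorbed whole contributed more than $\ell$. If $H$ contains a hub, its edges lead to at least $2\ell$ different absorbed parts. If $H$ contains a body but no hub, then a large part and at least one other part are absorbed. Otherwise $H$ consists of more than $2\ell$ loose vertices.

Hence the loop ends within $n$ iterations, each using $O(n)$ rules. At that point some large part misses fewer than $c$ vertices. Each of them has at least $2c-c\ge d$ neighbors in the part, so (R1) finishes.
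\end{proof}

\section{Application to Matrix Completion}\label{sec:mc}

Fix a $d$-flat piece $H$ with $m$ edges and gap $\phi$, chosen independently of the shuffle. Let $\delta=\sqrt{\rho/d}$. From now on, $A\lesssim B$ and $A=\tO(B)$ mean $A\le(\phi^{-1}\log n)^{O(1)}B$. The exponents hidden here and in $n^{O(1)}$ do not depend on the constant $C$ in Theorem~\ref{thm:piece}. Taking $C$ large therefore makes every $\tO(\delta)$ term as small as we need.

\subsection{The Convex Program}

For a vertex $x$ in a node $a$, define
\[
(f_x,W_a)=\begin{cases}(w_x,\ I_r)&\text{if $a$ is a body},\\(1,\ w_x^\top)&\text{if $a$ is a single},\end{cases}
\qquad\text{so that } f_x^\top W_a=w_x^\top.
\]
Our variable is a matrix $X$ with one block $X_{ab}$ for each row node $a$ and column node $b$. A body has dimension $r$, and a single has dimension $1$. The matrix $X$ represents the entries
\[
\mathcal E(X)_{ij}=f_i^\top X_{ab}f_j=:\inner{A_{ij},X}\qquad(i\in a,\ j\in b).
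\]
Stack the $W_a$ of the row nodes into $\hU$, and those of the column nodes into $\hV$. Then $\hM=\hU\Sigma\hV^\top$ represents $\Ms$ on $V(H)$.

Give each vertex an independent uniform \emph{class} in $[T]$, where $T=\lceil C_1\log n\rceil$ for a large constant $C_1$. For $S\subseteq[T]$, let $H_S$ be the piece induced by the vertices with class in $S$. Let $\Lambda_S$ be the diagonal matrix of vertex degrees in $H_S$, with zeros for the other vertices. We use one symbol for the row and column versions of a (block) diagonal matrix. Our program is
\begin{equation}\label{eq:program}
\min\ \Phi(X)=\sum_{|S|=3}\bigl\|\Lambda_S^{1/2}\mathcal E(X)\Lambda_S^{1/2}\bigr\|_*
\qquad\text{s.t. }\ \mathcal E(X)_e=\Ms_e\quad\forall e\in E(H).
\end{equation}
The range of $\mathcal E$ does not change if the vectors of a body are multiplied by a common invertible matrix. So we can write down~\eqref{eq:program} whenever every body lies in a solved set.

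Let $\err(\Delta)=\sum_{e\in E(H)}|\inner{A_e,\Delta}|$.

\begin{theorem}\label{thm:piece}
There are universal constants $C,C_2$ such that if $d\ge\rho(\phi^{-1}\log n)^C$, then w.h.p.\ every $\Delta$ satisfies
\[
\Phi(\hM+\Delta)+n^{C_2}\err(\Delta)\ge\Phi(\hM)+n^{-C_2}\|\Delta\|_F .
\]
In particular, $\hM$ is the unique solution of~\eqref{eq:program}.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:piece}}

We need two norms. Let $D$ be block diagonal with blocks $D_aI$, and let $\|N\|_D=\|D^{-1/2}ND^{-1/2}\|$.

The second norm uses $O(n^2)$ \emph{test weights} $\omega$, each supported on one side:
\begin{itemize}
\item For each node $a$ and each side, let $\omega_x$ be the fraction of $E_a$ that meets $x$. If $a$ is a single, omit its own side.
\item For each body $a$ and each vertex $y$, let $\omega_x=d/D_a$ if $xy\in E_a$, and $\omega_x=0$ otherwise.
\end{itemize}
By flatness, $\sum_x\omega_x\le1$ and $\max_x\omega_x\le1/d$. For vectors $\beta_x\in\R^r$, taken to be zero where undefined, let
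\[
[\beta]^2=\max_\omega\Bigl\|\sum_x\omega_x\beta_x\beta_x^\top\Bigr\| .
\]
The \emph{force} of a block matrix $N$ is $\partial N=(N\hV,\,N^\top\hU)$. It has one block $\partial_aN$ for each node, with the shape of $W_a$. For any family $g$ of such blocks, let $[g]$ be the larger of
\[
\max_{a\text{ body}}\|g_a\|/D_a\qquad\text{and}\qquad\bigl[(g_x^\top/D_x)_{x\text{ single}}\bigr].
\]
Summing the first kind of test weight over the nodes of the opposite side gives
\begin{equation}\label{eq:global}
\sum_{a\text{ on one side}}g_a^\top g_a/D_a\preceq2m[g]^2I .
\end{equation}

Let $D_a^S$ and $m_S$ be the node degrees and the number of edges of $H_S$. Let $G_S$ be block diagonal with blocks $\sum_{x\in a}(\Lambda_S)_{xx}f_xf_x^\top$. The $S$-th term of $\Phi$ equals $\Phi_S(X)=\|G_S^{1/2}XG_S^{1/2}\|_*$. Define $\nu_S(\Delta)$ by projecting $G_S^{1/2}\Delta G_S^{1/2}$ away from the column span of $G_S^{1/2}\hU$ on the left and that of $G_S^{1/2}\hV$ on the right, and taking the nuclear norm.

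Call a block matrix \emph{$S$-local} if it is a function of the vectors with class in $S$, and it vanishes on the rows and columns of all singles with class outside $S$.

We use three lemmas, proved in Appendix~\ref{app:cert}. The first says that the classes inherit the structure of $H$. The second gives an approximate certificate for each term of $\Phi$. The third cancels the force of that certificate using observed entries.

\begin{lemma}\label{lem:classes}
W.h.p., the following hold for all $S$ with $|S|\in\{1,3\}$.
\begin{enumerate}
\item[(1)] Each class has $\gtrsim d$ vertices on each side, and each single $x$ has at least $D_x/(2T)$ neighbors in each class. All bodies, and all singles with class in $S$, have $D_a^S\ge D_a/(2T^2)$. The piece $H_S$ is $d/(2T^2)$-flat and has gap $\phi/2$.
\item[(2)] At each node of $H_S$, the block of $G_S/D_a^S$ is within $\tO(\delta)$ of $I$. So are $\hU^\top G_S\hU/m_S$ and $\hV^\top G_S\hV/m_S$. Also, $[w]\lesssim1$.
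\end{enumerate}
\end{lemma}

Part (1) concerns only the classes. We fix classes that satisfy it.

\begin{lemma}[Approximate Certificate]\label{lem:cert}
Let $|S|=3$. There is an $S$-local matrix $N_S$ such that w.h.p.\ $\|N_S\|_D+[\partial N_S]\lesssim\delta$, and every $\Delta$ satisfies
\[
\Phi_S(\hM+\Delta)-\Phi_S(\hM)\ge\tfrac\phi4\nu_S(\Delta)+\inner{N_S,\Delta}-\rho\err(\Delta).
\]
\end{lemma}

\begin{lemma}[Routing]\label{lem:route}
Let $|S|=3$ and let $N$ be $S$-local. W.h.p.\ there is $Z=\sum_{e\in E(H)}z_eA_e$ with
\[
|z_e|\le n^{O(1)}[\partial N],\qquad\|Z\|_D\lesssim[\partial N],\qquad[\partial(N-Z)]\le2^{3-T}[\partial N].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:piece}]
Write $G_1=G_{\{1\}}$. Let $P_U=I-\hU(\hU^\top G_1\hU)^{-1}\hU^\top G_1$, and define $P_V$ in the same way. Equation~\eqref{eq:global} with $g_a=D_aW_a$ gives $\|D^{1/2}\hU\|^2\lesssim m$. By Lemma~\ref{lem:classes}, it follows that $\|D^{1/2}P_UD^{-1/2}\|\lesssim1$, and likewise for $P_V$. Set
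\[
\nu(\Delta)=\|D^{1/2}P_U\Delta P_V^\top D^{1/2}\|_* .
\]

We first show that
\begin{equation}\label{eq:glue}
\nu(\Delta)\lesssim\sum_{|S|=3}\nu_S(\Delta).
\end{equation}
Let $I_s$ be the coordinate projection onto the singles of class $s$, together with all bodies if $s=1$. Take $S\supseteq\{1,s,t\}$. The nonzero columns of $I_sD^{1/2}P_U$ belong to nodes of $H_S$, where $G_S$ and $D$ agree up to $\tO(1)$ factors. Hence $I_sD^{1/2}P_U=LG_S^{1/2}$ for some $L$ with $\|L\|\lesssim1$ and $LG_S^{1/2}\hU=0$. The same holds on the column side, so
\[
\|I_sD^{1/2}P_U\Delta P_V^\top D^{1/2}I_t\|_*\lesssim\nu_S(\Delta).
\]
Summing over $s$ and $t$ gives~\eqref{eq:glue}.

Next, write $\Delta=P_U\Delta P_V^\top+B\hV^\top+\hU B'^\top$, where $\|B\|_F,\|B'\|_F\le n^{O(1)}\|\Delta\|_F$. The inner product of a matrix with the last two terms depends only on its force. For an $S$-local $N$, split $N=(N-Z)+Z$ using Lemma~\ref{lem:route}. W.h.p., every $\Delta$ satisfies
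\begin{equation}\label{eq:test}
|\inner{N,\Delta}|\le\tO\bigl(\|N\|_D+[\partial N]\bigr)\nu(\Delta)+n^{O(1)}[\partial N]\bigl(2^{-T}\|\Delta\|_F+\err(\Delta)\bigr).
\end{equation}
Every standard basis matrix is $S$-local for some $S$. Applying~\eqref{eq:test} to all of them, with $C_1$ large, gives
\begin{equation}\label{eq:inj}
\|\Delta\|_F\le n^{O(1)}\bigl(\nu(\Delta)+\err(\Delta)\bigr).
\end{equation}
Now apply~\eqref{eq:test} to $N_S$ and substitute~\eqref{eq:inj}. For $C_1$ large,
\[
|\inner{N_S,\Delta}|\le\tO(\delta)\nu(\Delta)+n^{O(1)}\err(\Delta).
\]
Summing Lemma~\ref{lem:cert} over $S$ and using~\eqref{eq:glue}, we obtain
\[
\Phi(\hM+\Delta)-\Phi(\hM)\ge\bigl(\tfrac\phi4-\tO(\delta)\bigr)\sum_S\nu_S(\Delta)-n^{O(1)}\err(\Delta).
\]
The coefficient is at least $\phi/8$ when $C$ is large. The theorem follows from~\eqref{eq:glue} and~\eqref{eq:inj}.
\end{proof}

\subsection{Proofs of the Main Results}\label{sec:finish}

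\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:expander}]
For Theorem~\ref{thm:main}, choose $d=\rho\polylog(n)$ large enough for Theorem~\ref{thm:piece} with $\phi=\phi_0/2$, and run Algorithm~\ref{alg:pre}. All sets and pieces in its schedule are independent of the shuffle. Theorem~\ref{thm:piece} therefore justifies (R3).

By~\eqref{eq:avg} in Appendix~\ref{app:conc}, the average of $Q_x$ over any fixed set of at least $d$ vertices on one side is w.h.p.\ at least $I/2$. If $R$ is such a set of rows and $J$ is such a set of columns, then
\[
\Ms_{ij}=\Ms_{iJ}(\Ms_{RJ})^{+}\Ms_{Rj},\qquad\sigma_r(\Ms_{RJ})\ge1/(n\kappa).
\]
For (R1) with a new row $i$, let $J$ be its neighbors in $B$, and let $R$ be the rows of $B$. For (R2) with shared rows $R$, let $J$ be the columns of the solved set that contains $i$. The other cases are symmetric.

It remains to control the precision. Suppose the entries used by a rule have error at most $\eta\le(n\kappa)^{-O(1)}$. With rank-$r$ truncated SVDs, (R1) and (R2) return error $(n\kappa)^{O(1)}\eta$.

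For (R3), take the submatrix between a body and the opposite side of its solved set. Its top $r$ singular vectors give $Fw_x$ for the vertices of the body, up to error $(n\kappa)^{O(1)}\eta$, for some $F$ with $\|F\|,\|F^{-1}\|\le n$. In these coordinates, minimize
\[
\Phi(X)+n^{C_2}\sum_{e\in E(H)}|\mathcal E(X)_e-\Ms_e|
\]
over a ball of radius $n^{O(1)}$, using the ellipsoid method. The input errors change this function by at most $(n\kappa)^{O(1)}\eta$. By Theorem~\ref{thm:piece}, the output has error $(n\kappa)^{O(1)}\eta$.

There are $O(n^2)$ rules, so $O(n^2\log(n\kappa)+\log(1/\epsilon))$ bits of precision suffice. This proves Theorem~\ref{thm:main}. For Theorem~\ref{thm:expander}, solve one such program with $H=\Omega$ and every node a single.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Take $d$ as above. If the query $e$ was sampled, return its value. Otherwise, form the graph of the sampled positions together with $e$. Repeatedly apply Lemma~\ref{lem:extract}, with every node a single of threshold $d+1$, and remove the edges of the piece found. Stop when fewer than $2(d+1)n$ edges are left. Make all choices as a function of the edge set, without regard to which edge is the query.

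If $e$ is left over, abstain. Among the $t+1$ draws, fewer than $2(d+1)n$ are both unrepeated and left over. By symmetry, we abstain with probability at most $2(d+1)n/(t+1)$.

Otherwise $e$ lies in a piece $H$. Deleting $e$ changes $\bar A$ by $O(1/d)$ in norm, so $H-e$ is $d$-flat with gap $\phi_0/2$. All its edges were observed, and Theorem~\ref{thm:piece} recovers $\Ms_e$.
\end{proof}

\section{Conclusions}

We showed that, for a randomly aligned incoherent matrix, the connectivity that guarantees efficient completion is within a polylogarithmic factor of the connectivity that guarantees uniqueness.

Our running time is a large polynomial, and we did not optimize the logarithmic factors. It is open whether a non-convex method can give the same guarantee in nearly-linear time. We also do not handle substantial noise, or an adversary who adds entries to an unknown highly connected pattern after seeing $\Ms$. A result for that adversary would unify our model with the semi-random model of~\cite{CG}.

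\appendix

\section{Counter Examples}\label{app:examples}

In these examples, $n_1=n_2$.

\paragraph{Example Where Connectivity $(\mu r)^2/4$ Is Not Enough.}
Let $\rho\ge\max\{r,2\}$ be an integer, and let $n_1\ge5\rho^2$ be a multiple of $2\rho$. On each side, for each $t\in[r]$, give $n_1/\rho$ vertices the vector $\pm\sqrt\rho\,e_t$ and call them \emph{type $t$}. The signs are independent and uniform. Give the other vertices the zero vector, and let $\Sigma$ be a multiple of $I$. For every choice of signs, the matrix has rank $r$ and $\mu r=\rho$.

Let $\Omega$ consist of two disjoint copies of $K_{n_1/2,n_1/2}$, joined by a matching of size $k=\lfloor\rho^2/4\rfloor$. This graph is $k$-connected.

With probability at least $3/4$, no matching edge has two ends of type $1$. With probability at least $1-2\cdot2^{-n_1/\rho}\ge15/16$, the first copy contains a row of type $1$ and the second contains a column of type $1$. When both events hold, flip the signs of all type-$1$ vertices in the second copy. This preserves the observations and the distribution, but changes $\Ms$. Hence, for some choice of signs, any given algorithm fails with probability at least $11/32$.

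\paragraph{Example Where the Shuffle Is Needed.}
Let $\Ms$ be a multiple of $uv^\top$, where $u$ has entries $\pm1$, half the entries of $v$ are $1$, and the rest are $0$. Reveal everything except the nonzero entries of the first row. Here $\mu=2$ and the pattern is $(n_1/2)$-connected, but the sign of that row is undetermined.

\paragraph{Example Where the Standard Relaxation Fails.}
Take the all-ones matrix, and reveal $k<n_1/4$ full rows and $k$ full columns. This pattern is $k$-connected. Filling the other entries with zeros gives nuclear norm at most $2\sqrt{kn_1}$, which is less than the true value $n_1$.

\section{Concentration on Flat Pieces}\label{app:conc}

In this appendix, $H$ is any $d$-flat piece. We assume only that the two sides are independent, and that each is a uniformly random arrangement of a list with $\|w_x\|^2\lesssim\rho$ whose average $Q_x$ is within $\tO(\delta)$ of $I$.

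We use the matrix Bernstein inequality for permutations~\cite[Corollary 10.3]{MJCFT}. Let $(F_{jk})_{j,k\le N}$ be Hermitian $q\times q$ matrices with $\sum_{j,k}F_{jk}=0$ and $\|F_{jk}\|\le R$. Let $\sigma^2=\|\sum_{j,k}F_{jk}^2\|/N$. For a uniformly random permutation $\pi$,
\[
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_jF_{j\pi(j)}\Bigr)\ge t\Bigr]\le q\exp\Bigl(\frac{-t^2}{12\sigma^2+4\sqrt2Rt}\Bigr).
\]
By Hermitian dilation, a sum of this form with mean-zero rectangular terms $X_j$ has norm $O(\sigma\sqrt{\log n}+R\log n)$ w.h.p., where $\sigma^2=\max\{\|\sum_j\E X_jX_j^\top\|,\|\sum_j\E X_j^\top X_j\|\}$.

Throughout, $\Y$ is a fixed set of $\gtrsim d$ vertices on one side. An object is \emph{determined outside $\Y$} if it is a function of the vectors $w_x$ with $x\notin\Y$. We write $(F_b)_b$ for the matrices $F_b$ placed side by side.

\begin{lemma}\label{lem:bern}
Let $B_y$, for $y\in\Y$, be matrices with $r$ columns and $n^{O(1)}$ rows that are determined outside $\Y$. The following hold w.h.p.
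\begin{enumerate}
\item[(1)] Fix a partition of $\Y$ into groups $b$. Suppose $\|(\sum_{y\in b}B_y)_b\|\lesssim1$, and
\[
\max_y\|B_y\|,\quad\Bigl\|\sum_yB_yB_y^\top\Bigr\|,\quad\max_b\Bigl\|\sum_{y\in b}B_y^\top B_y\Bigr\|\ \lesssim\ 1/d .
\]
Then $\|(\sum_{y\in b}B_y(Q_y-I))_b\|\lesssim\delta$.
\item[(2)] If $\|\sum_yB_yB_y^\top\|\lesssim1$ and $\max_y\|B_y\|^2\lesssim1/d$, then $\|\sum_yB_y(Q_y-I)B_y^\top\|\lesssim\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar Q$ be the average of $Q_y$ over $\Y$. Bernstein's inequality with $R,\sigma^2\lesssim\rho/d$ gives $\|\bar Q-I\|\lesssim\delta$. So replacing $I$ by $\bar Q$ changes either expression by $\tO(\delta)$.

Condition on the vectors outside $\Y$. This fixes $\bar Q$ and the $B_y$. The $Q_y$ are now a random arrangement, each distributed as one random matrix $Q$ with mean $\bar Q$ and $\|\E(Q-\bar Q)^2\|\lesssim\rho$.

In (1), each term has norm $\lesssim\rho/d$. One variance is $\sum_yB_y\E(Q-\bar Q)^2B_y^\top$. The other is block diagonal, with blocks $\E[(Q-\bar Q)(\sum_{y\in b}B_y^\top B_y)(Q-\bar Q)]$. Both have norm $\lesssim\rho/d$.

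In (2), each term has norm $\lesssim\rho/d$. Its variance is at most $\E(B_yQB_y^\top)^2\preceq\tO(\rho/d)B_yB_y^\top$. Bernstein's inequality finishes both cases.
\end{proof}

Suppose $\omega\ge0$ has sum $\lesssim1$ and maximum $\lesssim1/d$. Let $\Gamma_y$ be $r\times r$ matrices of norm at most $1$, determined outside $\Y$. Part (1) with $B_y=\omega_y\Gamma_y$, and part (2) with $B_y=\sqrt{\omega_y}\,\Gamma_y$ for each test weight, give w.h.p.
\begin{equation}\label{eq:avg}
\Bigl\|\sum_{y\in\Y}\omega_y\Gamma_y(Q_y-I)\Bigr\|\lesssim\delta,\qquad\bigl[(\Gamma_yw_y)_{y\in\Y}\bigr]\lesssim1 .
\end{equation}
In particular, $[w]\lesssim1$.

We also use a Cauchy--Schwarz inequality. Suppose each index $e$ is assigned to a block row $p(e)$ and a block column $q(e)$, and each block of $F$ is the sum of $L_eR_e^\top$ over the indices assigned to it. Then
\begin{equation}\label{eq:cs}
\|F\|^2\le\max_p\Bigl\|\sum_{p(e)=p}L_eL_e^\top\Bigr\|\cdot\max_q\Bigl\|\sum_{q(e)=q}R_eR_e^\top\Bigr\| .
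\end{equation}
Indeed, $F=LR^\top$, where $LL^\top$ and $RR^\top$ are block diagonal with these blocks.

Below, $y$ and $b$ denote vertices and nodes on the side of $\Y$, while $x$ and $a$ denote those on the other side. A sum over ``$xy$'' runs over edges, and a sum over ``$x:xy$'' holds $y$ fixed.

\begin{lemma}\label{lem:sketch}
Let $L_x,R_x$ be matrices of compatible sizes, determined outside $\Y$, where $R_x$ has $r$ rows. Suppose that for all $a$, $b$ and $y$,
\begin{align*}
\Bigl\|\sum_{xy\in E_a}L_xL_x^\top\Bigr\|&\lesssim D_a,&\Bigl\|\sum_{x:xy\in E_a}L_xL_x^\top\Bigr\|&\lesssim D_a/d,\\
\Bigl\|\sum_{xy\in E_b}R_xR_x^\top\Bigr\|&\lesssim D_b,&\Bigl\|\sum_{x:xy\in E_b}R_xR_x^\top\Bigr\|&\lesssim D_b/d\quad\text{if $b$ is a body}.
\end{align*}
With sums over the edges between $a$ and $b\cap\Y$, let
\[
F_{ab}=\frac{\sum L_xR_x^\top}{\sqrt{D_aD_b}},\qquad F'_{ab}=\frac{\sum L_xR_x^\top w_yf_y^\top}{\sqrt{D_aD_b}}.
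\]
Then $\|F\|\lesssim1$, and w.h.p.\ $\|F'F'^\top-FF^\top\|\lesssim\delta$.
\end{lemma}
\begin{proof}
Let $B_y$ be the contribution of the edges at $y$ to its block column of $F$. Apply~\eqref{eq:cs} with $L_e=L_x/\sqrt{D_a}$ and $R_e=R_x/\sqrt{D_b}$, in four ways:
\begin{itemize}
\item Block rows $a$ and block columns $b$ give $\|F\|\lesssim1$.
\item Block rows $(a,y)$ and one block column $b$ give $\|\sum_{y\in b}B_y^\top B_y\|\lesssim1/d$.
\item Block rows $a$ and block columns $y$ give $\|\sum_{y\text{ in bodies}}B_yB_y^\top\|\lesssim1/d$.
\item Using only the edges at one vertex $y$ of a body gives $\|B_y\|^2\lesssim1/d^2$.
\end{itemize}
For a body $b$, block column $b$ of $F'-F$ is $\sum_{y\in b}B_y(Q_y-I)$. By Lemma~\ref{lem:bern}(1), these columns together have norm $\lesssim\delta$. The singles contribute $\sum_yB_y(Q_y-I)B_y^\top$ to $F'F'^\top-FF^\top$, which Lemma~\ref{lem:bern}(2) bounds.
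\end{proof}

The hypotheses hold for $L_x=f_x$ and $R_x=\beta_x$ whenever $[w],[\beta]\lesssim1$, by the definition of the test weights. They hold for $L_x=R_x=I_r$ by flatness.

\begin{corollary}\label{cor:spectrum}
Let $Y=\sum_{ij\in E(H)}(w_i^\top w_j)A_{ij}$. W.h.p., $\sigma_{r+1}(D^{-1/2}YD^{-1/2})^2\le\sigma_2(\bar A)^2+\tO(\delta)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:sketch} with $\Y$ the set of columns, $L_x=f_x$ and $R_x=w_x$. Then $F'=D^{-1/2}YD^{-1/2}$. Apply it again with $\Y$ the set of rows and $L_x=R_x=I_r$. The new $F'$ is the transpose of the old $F$, and the new $F$ is $\bar A^\top\otimes I_r$. Now use Weyl's inequality twice.
\end{proof}

The next two lemmas compute forces. For $Z=\sum_ez_eA_e$, the force at a node $a$ on either side is $\sum_{xy\in E_a,\,x\in a}z_{xy}f_xw_y^\top$.

\begin{lemma}\label{lem:push}
Let the vectors $\beta_x$ be determined outside $\Y$, and let $Z=\sum(\beta_x^\top w_y)A_{xy}$, summed over the edges with $y\in\Y$. Summing over those same edges, define
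\[
g_a=\sum_{xy\in E_a}f_x\beta_x^\top,\qquad g_b=W_b\sum_{xy\in E_b}\beta_xw_x^\top .
\]
W.h.p., $\|Z\|_D\lesssim[\beta]$ and $[\partial Z-g]\lesssim\delta[\beta]$.
\end{lemma}
\begin{proof}
Scale so that $[\beta]=1$. The first bound follows from Lemma~\ref{lem:sketch}.

At a body $h$ on either side, $(\partial_hZ-g_h)/D_h$ or its transpose equals $\sum_yB_y(Q_y-I)$, where
\[
B_y=D_h^{-1}\sum_{x:xy\in E_h}w_x\beta_x^\top .
\]
By~\eqref{eq:cs} and the test weights of $h$, we have $\|\sum_yB_y\|\lesssim1$, and each of $\|B_y\|$, $\|\sum_yB_yB_y^\top\|$ and $\|\sum_yB_y^\top B_y\|$ is $\lesssim1/d$. So Lemma~\ref{lem:bern}(1) applies with one group.

At a single on the side of $\Y$, the error is zero.

For the singles on the other side, fix a test weight $\omega$. Let $B$ have one row $\sqrt{\omega_x}\beta_x^\top$ for each such single, so $\|B\|\le1$. Let $\Theta_y$ be diagonal, with entry $1/D_x$ if $xy$ is an edge and $0$ otherwise. The matrix with rows $\sqrt{\omega_x}(\partial_xZ-g_x)/D_x$ equals $\sum_y\Theta_yB(Q_y-I)$. Since $\sum_y\Theta_y\preceq I$ and $\|\Theta_y\|\le1/d$, Lemma~\ref{lem:bern}(1) applies to $B_y=\Theta_yB$.
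\end{proof}

\begin{lemma}\label{lem:potential}
Let $H'$ be induced in $H$ by a fixed vertex set with $\gtrsim d$ vertices on each side. Give each node an $r\times r$ matrix of norm at most $\tau$, determined by the vectors outside that set. Write $\Gamma_x$ for the matrix of the node containing $x$. Let
\[
Z=\sum_{xy\in E(H')}w_x^\top(\Gamma_x+\Gamma_y^\top)w_y\,A_{xy},\qquad
g_a=W_a\sum_{xy\in E(H'),\,x\in a}(\Gamma_x+\Gamma_y^\top),
\]
for nodes $a$ on both sides. W.h.p., $\|Z\|_D\lesssim\tau$ and $[\partial Z-g]\lesssim\delta\tau$.
\end{lemma}
\begin{proof}
By linearity and symmetry, assume that $\tau=1$ and that $\Gamma_y=0$ on one side. Let $\Y$ be the vertices of $H'$ on that side. On the other side of $H'$, set $\beta_x=\Gamma_x^\top w_x$. Then $[\beta]\lesssim1$ by~\eqref{eq:avg}. Lemma~\ref{lem:push} bounds $\|Z\|_D$, and shows that up to error $\tO(\delta)$ the force is
\[
\sum f_xw_x^\top\Gamma_x\ \text{ at }a,\qquad W_b\sum\Gamma_x^\top Q_x\ \text{ at }b.
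\]
The first expression equals $g_a$ at a single. At a body on either side,~\eqref{eq:avg} lets us replace $Q_x$ by $I$.

At a single $y\in\Y$, the remaining error is $D_yw_y^\top F_y$, where $F_y=D_y^{-1}\sum_x\Gamma_x^\top(Q_x-I)$. These matrices have norm $\lesssim\delta$ and are determined outside $\Y$. The second bound in~\eqref{eq:avg} gives $[(F_y^\top w_y)_y]\lesssim\delta$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:mc}}\label{app:cert}

\subsection{Splitting into Classes}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Let $p=|S|/T$. Chernoff bounds show that a $(1\pm\tO(\delta))p$ fraction of each side, and of the neighbors of each single, has class in $S$.

Condition on the class sizes. Apply Appendix~\ref{app:conc} in dimension one, replacing $w_x$ by $p^{-1/2}$ if $x$ has class in $S$, and by $0$ otherwise. Lemma~\ref{lem:potential}, with $H'=H$ and all $\Gamma_x=1/2$, shows that $D_a^S=(1\pm\tO(\delta))p^2D_a$ for each body. These degree bounds imply flatness.

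In this application, the matrix in Corollary~\ref{cor:spectrum} is the contracted biadjacency matrix of $H_S$, normalized by $pD_a$ at singles and by $p^2D_a$ at bodies. These numbers are within a factor $1\pm\tO(\delta)$ of the true degrees. So $H_S$ has gap $\phi/2$, which proves (1).

Summing the flatness bounds over one side shows that each vertex has degree at most $m/d$. Since $m_S\gtrsim m$, each matrix in (2) is either exactly $1$ or an average of the $Q_x$ with weights $\lesssim1/d$. Part (2) follows from~\eqref{eq:avg}.
\end{proof}

\subsection{The Approximate Certificate}

The following lemma is what removes the condition number. Its proof uses a standard Schur multiplier argument (see~\cite{Davies}).

\begin{lemma}\label{lem:polar}
If $\|F_1\|,\|F_2\|\le\eta\le1/2$, then the orthogonal polar factor of $(I+F_1)\Sigma(I+F_2)$ is within $O(\eta\log2r)$ of $I$.
\end{lemma}
\begin{proof}
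Let $B(t)=(I+tF_1)\Sigma(I+tF_2)$ for $t\in[0,1]$. Then $\dot B=LB+BR$ with $\|L\|,\|R\|\le2\eta$. Work in the singular bases of $B(t)$, with singular values $s_1\ge\dots\ge s_r$. The derivative of the polar factor has entries $(\dot B_{ij}-\dot B_{ji})/(s_i+s_j)$. It is therefore a sum of four entrywise products, each between a matrix of norm at most $2\eta$ and the matrix $(s_j/(s_i+s_j))_{ij}$ or its transpose.

Let $K_{ij}=\min\{s_i,s_j\}/(s_i+s_j)$. This is an entrywise product of two positive semidefinite matrices, and its diagonal is $1/2$. So entrywise multiplication by $K$ is a contraction in spectral norm. The number $s_j/(s_i+s_j)$ equals $K_{ij}$ for $j\ge i$ and $1-K_{ij}$ otherwise. Triangular truncation increases the spectral norm by a factor $O(\log2r)$. Hence the derivative has norm $O(\eta\log2r)$, and we integrate over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
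Restrict all matrices to the nodes of $H_S$, and write $G=G_S$. Let
\[
U=G^{1/2}\hU/\sqrt{m_S},\qquad V=G^{1/2}\hV/\sqrt{m_S}.
\]
By Lemma~\ref{lem:classes}, $U^\top U$ and $V^\top V$ are within $\tO(\delta)$ of $I$. Apply Lemma~\ref{lem:polar} to $(U^\top U)^{1/2}\Sigma(V^\top V)^{1/2}$. It shows that the rank-$r$ polar factor of $G^{1/2}\hM G^{1/2}$ is $\Pi=URV^\top$, where $\|R-I\|\lesssim\delta$.

Let $Y=\sum_{ij\in E(H_S)}(w_i^\top w_j)A_{ij}$ and $Y'=G^{-1/2}YG^{-1/2}$. A subscript $\perp$ denotes projection away from the span of $U$ on the left and the span of $V$ on the right. Define
\[
F=\Pi-Y'+Y'_\perp,\qquad N_S=G^{1/2}FG^{1/2}.
\]
Set $N_S=0$ in the unlikely event that these are undefined. Then $N_S$ is $S$-local.

We first bound its force. Lemma~\ref{lem:potential} with all $\Gamma_x=I/2$ shows that $\partial Y$ is within $\tO(\delta)$ of $(D_a^SW_a)_a$ in the norm $[\cdot]$. The force of $G^{1/2}\Pi G^{1/2}$ is
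\[
\bigl(G\hU R\,V^\top V,\ \ G\hV R^\top U^\top U\bigr),
\]
which satisfies the same estimate by Lemma~\ref{lem:classes}(2). The matrix $G^{1/2}Y'_\perp G^{1/2}$ has zero force. Hence $[\partial N_S]\lesssim\delta$.

By~\eqref{eq:global}, this gives $\|FV\|,\|F^\top U\|\lesssim\delta$. Since $F_\perp=0$, we get $\|F\|\lesssim\delta$ and $\|N_S\|_D\lesssim\delta$.

Corollary~\ref{cor:spectrum} applied to $H_S$, together with Lemma~\ref{lem:classes}, gives $\sigma_{r+1}(Y')\le1-\phi/3$. The matrix $Y'+F=\Pi+Y'_\perp$ has $r$ singular values equal to $1$, in addition to those of $Y'_\perp$. Therefore
\[
\min\{1,\|Y'_\perp\|\}\le\sigma_{r+1}(Y')+\|F\|\le1-\phi/4 .
\]

Finally, let $\Delta'=G^{1/2}\Delta G^{1/2}$. The subgradient inequality for the nuclear norm gives
\begin{align*}
\Phi_S(\hM+\Delta)-\Phi_S(\hM)&\ge\inner{\Pi,\Delta'}+\|\Delta'_\perp\|_*\\
&=\inner{N_S,\Delta}+\inner{Y,\Delta}-\inner{Y'_\perp,\Delta'_\perp}+\|\Delta'_\perp\|_*\\
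&\ge\inner{N_S,\Delta}-\rho\err(\Delta)+\tfrac\phi4\nu_S(\Delta).\qedhere
\end{align*}
\end{proof}

\subsection{Routing Through Unexposed Classes}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
We describe one round. Suppose $N$ is $S$-local for some set $S$, and let $s\notin S$. Write $\tau=[\partial N]$. We construct an $(S\cup\{s\})$-local matrix $Z=\sum_ez_eA_e$ such that w.h.p.
\[
|z_e|\le n^{O(1)}\tau,\qquad\|Z\|_D\lesssim\tau,\qquad[\partial(N-Z)]\le\tO(\delta)\tau\le\tau/2 .
\]
Replacing $N$ by $N-Z$ and repeating for all $T-3$ unused classes proves the lemma.

The force $\partial N$ depends only on the vectors with class in $S$, because $W_a=I$ at bodies and $N$ vanishes on the other singles.

\paragraph{Step 1: Move the force off the exposed singles.}
For each single $x$ with class in $S$, let $t_x$ be its number of neighbors in class $s$, and let $\beta_x=(\partial_xN)^\top/t_x$. Then $[\beta]\le2T\tau$. Let
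\[
Z_1=\sum(\beta_x^\top w_y)A_{xy},
\]
summed over the edges from these singles $x$ to vertices $y$ of class $s$. For a node $b$ of $H_{\{s\}}$, let $J_b=\sum\beta_xw_x^\top$, summed over those edges with $y\in b$. Define
\[
K_b=\begin{cases}\partial_bN-J_b&\text{if $b$ is a body},\\-J_b&\text{if $b$ is a single}.\end{cases}
\]
These $r\times r$ matrices are determined by the vectors with class in $S$. By~\eqref{eq:cs}, $\|K_b\|\lesssim D_b\tau$.

Apply Lemma~\ref{lem:push} once for each side. It gives $\|Z_1\|_D\lesssim\tau$. It also shows that, up to error $\tO(\delta)\tau$, the force of $N-Z_1$ is $W_bK_b$ at the nodes of $H_{\{s\}}$ and zero elsewhere.

Each single $x$ contributes $t_x\beta_xw_x^\top=(W_x^\top\partial_xN)^\top$ in total to the matrices $J_b$. Hence the $K_b$ are exactly balanced:
\begin{equation}\label{eq:balance}
\sum_{a\text{ row node}}K_a-\sum_{b\text{ column node}}K_b^\top=\hU^\top N\hV-(\hV^\top N^\top\hU)^\top=0 .
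\end{equation}

\paragraph{Step 2: Cancel it inside class $s$.}
On the contracted multigraph of $H_{\{s\}}$, define $\psi_a=K_a/D_a^{\{s\}}$ at row nodes and $\psi_b=-K_b^\top/D_b^{\{s\}}$ at column nodes. These matrices have norm $\lesssim\tau$. By~\eqref{eq:balance}, they have mean zero under the stationary distribution.

Let $P$ be the lazy random walk on this graph. By Lemma~\ref{lem:classes}, after $t$ steps from any node, its $\ell_1$ distance from stationarity is at most $\min\{2,\,n(1-\phi/4)^t\}$. So
\[
\gamma=\tfrac12\sum_{t\ge0}P^t\psi
\]
converges and satisfies $\max_a\|\gamma_a\|\lesssim\tau$. It solves $2(I-P)\gamma=\psi$. That is, summing $\gamma_a-\gamma_b$ over the edges $ab$ at a node $a$ gives $D_a^{\{s\}}\psi_a$.

Set $\Gamma_a=\gamma_a$ at row nodes and $\Gamma_b=-\gamma_b^\top$ at column nodes. At every node $a$ of $H_{\{s\}}$, on either side,
\[
\sum_{xy\in E(H_{\{s\}}),\,x\in a}(\Gamma_x+\Gamma_y^\top)=K_a .
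\]
The matrices $\Gamma_a$ are determined outside class $s$. Lemma~\ref{lem:potential} with $H'=H_{\{s\}}$ therefore gives a matrix $Z_2$ with $\|Z_2\|_D\lesssim\tau$, whose force is $(W_aK_a)_a$ up to error $\tO(\delta)\tau$.

The matrix $Z=Z_1+Z_2$ is $(S\cup\{s\})$-local and has the required norm and force. Its coefficients are at most $n^{O(1)}\tau$, because $\|w_x\|^2\le\rho$, $\|\Gamma_a\|\lesssim\tau$, and every vertex has weight at least $n^{-2}$ in some test weight.
\end{proof}

\end{document}
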